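# A short proof of convergence of the barrier method without regularity of constraint functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the logarithmic barrier method on a compact convex set described by locally Lipschitz constraint functions that satisfy the Slater and non-degeneracy conditions. We give a short proof of the theorem of Promsinchai and Petrot [Linear Nonlinear Anal. 4 (2018), 9–18] that, as the barrier parameter tends to zero, every accumulation point of global minimizers of the barrier function is optimal. The proof is a product form of the classical comparison of barrier values, and it uses no multipliers and no limits of derivatives. It applies to any continuous objective function, and the constraint functions need not be directionally differentiable. An example shows that global minimizers cannot be replaced by local ones.

*2020 Mathematics Subject Classification.* 90C25, 90C51, 49J52.

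*Key words and phrases.* Convex optimization, barrier function, locally Lipschitz function, non-degeneracy condition.

## 1. Introduction and preliminaries

This note concerns the problem

$$
\text{minimize } f(x)\quad\text{subject to}\quad x\in C=\{x\in\mathbb R^n: g_i(x)\ge 0,\ i=1,\dots,m\}, \tag{1.1}
$$

where $f:\mathbb R^n\to\mathbb R$ is continuous, each $g_i:\mathbb R^n\to\mathbb R$ is locally Lipschitz, and the set $C$ is convex. Concavity of the $g_i$ is not assumed. The strictly feasible points form the open set

$$
\mathcal S=\{x\in\mathbb R^n: g_i(x)>0,\ i=1,\dots,m\}\subseteq C,
$$

and the *Slater condition* says that $\mathcal S\neq\emptyset$. For $\mu>0$, the *barrier function* is

$$
\varphi_\mu(x)=\begin{cases} f(x)-\mu\sum_{i=1}^m\ln g_i(x), & x\in\mathcal S,\\ +\infty, & x\in C\setminus\mathcal S.\end{cases} \tag{1.2}
$$

Lasserre [10] studied this function for compact $C$, convex $f$ and continuously differentiable data. He assumed the Slater condition and that no active constraint has a vanishing gradient. He then proved that stationary points of $\varphi_\mu$ can accumulate, as $\mu\to0$, only at solutions of (1.1). Dutta [4] later treated a nonsmooth convex objective with smooth constraints. Durea and Strugariu [3] related Lasserre's hypotheses to the Mangasarian–Fromovitz condition and proposed a barrier that depends only on the geometry of $C$.

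For nonsmooth constraints, gradients are replaced by the *Clarke derivative* and the *Clarke subdifferential* [2],

$$
g^\circ(x,h)=\limsup_{y\to x,\ t\downarrow0}\frac{g(y+th)-g(y)}{t},\qquad
\partial^\circ g(x)=\{v:\langle v,h\rangle\le g^\circ(x,h)\ \text{for all } h\in\mathbb R^n\}.
$$

The corresponding non-degeneracy condition is due to Dutta and Lalitha [5].

**Condition NDC.** If $x\in C$ and $g_i(x)=0$ for some $i$, then $0\notin\partial^\circ g_i(x)$.

Under this condition, Promsinchai and Petrot stated the following theorem, which does not assume Clarke regularity.

**Theorem 1.1** ([11, Theorem 2.4]). *In problem (1.1), let $f$ be convex, let each $g_i$ be directionally differentiable, and let $C$ be compact. Assume the Slater condition and **NDC**. If $x_\mu$ is a global minimizer of $\varphi_\mu$ for each $\mu>0$, then every accumulation point of $\{x_\mu\}$ as $\mu\to0$ minimizes $f$ over $C$.*

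The argument in [11] follows Lasserre's scheme. It differentiates $\varphi_\mu$, separates interior from boundary accumulation points, bounds the ratios $\mu/g_i(x_\mu)$, extracts multipliers, and passes to the limit in a first-order inequality. The next example shows that first-order information is not enough in this setting. Neither the example nor the remark after it is used in our proof.

**Example 1.2.** On $\mathbb R^2$, take $f(s,t)=s+3t$ and

$$
g_1(s,t)=t,\qquad g_2(s,t)=t+|s|,\qquad g_3(s,t)=\min\{1,\,2-s^2-t^2\}.
$$

Each $g_i$ is convex or concave, hence locally Lipschitz and directionally differentiable. The set $C$ is the closed upper half-disc of radius $\sqrt2$, and $(0,1)\in\mathcal S$. Condition **NDC** holds because $g_1^\circ(x,(0,-1))=g_2^\circ(x,(0,-1))=-1$ for all $x$, and $g_3^\circ(x,x)=-4$ when $g_3(x)=0$.

Let $0<\mu<1$ and $z_\mu=(\mu/2,\mu/2)$. Near $z_\mu$ we have

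$$
\varphi_\mu(s,t)=\big[(s+t)-\mu\ln(s+t)\big]+\big[2t-\mu\ln t\big].
$$

The brackets are minimized exactly when $s+t=\mu$ and $t=\mu/2$, so $z_\mu$ is a strict local minimizer of $\varphi_\mu$. However, its limit $(0,0)$ is not optimal, since $f(-1,0)<f(0,0)$.

**Remark 1.3.** The proof in [11] uses only that $x_\mu\in\mathcal S$ and that all directional derivatives $\varphi_\mu'(x_\mu,v)$ are nonnegative. The points $z_\mu$ have both properties, so that proof has a gap. In passing from its (2.9) to its (2.10), it applies Hiriart-Urruty's formula $g^\circ(x,v)=\limsup_{y\to x}g'(y,v)$ from [8] along one prescribed sequence, which need not attain the upper limit. In Example 1.2, with $v=(-1,0)$, we have $g_2'(z_\mu,v)=-1$ while $g_2^\circ((0,0),v)=1$.

Theorem 1.1 is nevertheless true, and we prove it by comparing values of $\varphi_\mu$. This idea is classical. It underlies the convergence theory of Fiacco and McCormick [6], presented also in [1, Section 4.1] and [7], which is the closest earlier work in method. That theory assumes that a solution, or every feasible point, is a limit of strictly feasible points. The point of this note is that convexity, the Slater condition and **NDC** give this property at once. We also shorten the comparison by working with the product of the constraints, a device familiar from Huard's method of centres [9]. This replaces the barrier by a finite continuous function on $C$, so that boundary points need no separate treatment. No result from these works is assumed below.

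## 2. Main result

Condition **NDC** enters only through the following instance of Fermat's rule.

**Lemma 2.1.** *If **NDC** holds in problem (1.1), then $\operatorname{int}C=\mathcal S$.*

*Proof.* Since $\mathcal S$ is open, $\mathcal S\subseteq\operatorname{int}C$. Suppose that $y\in\operatorname{int}C$ and $g_i(y)=0$. As $g_i\ge0$ near $y$,

$$
g_i^\circ(y,h)\ \ge\ \limsup_{t\downarrow0}\frac{g_i(y+th)}{t}\ \ge\ 0\qquad\text{for all }h\in\mathbb R^n.
$$

Thus $0\in\partial^\circ g_i(y)$, contrary to **NDC**. $\square$

We now obtain the existence and the convergence of the barrier minimizers together.

**Theorem 2.2.** *In problem (1.1), with $f$ continuous and each $g_i$ locally Lipschitz, let the convex set $C$ be compact. Assume the Slater condition and **NDC**. Then, for each $\mu>0$, the function $\varphi_\mu$ has a global minimizer $x_\mu\in\mathcal S$. For any choice of these minimizers, every accumulation point of $\{x_\mu\}$ as $\mu\to0$ minimizes $f$ over $C$.*

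*Proof.* Put $p=g_1g_2\cdots g_m$ and $M=\max_C p$. On $C$, the function $p$ is nonnegative and is positive exactly on $\mathcal S$, so $M>0$. With the convention $e^{-\infty}=0$,

$$
e^{-\varphi_\mu}=p^{\mu}e^{-f}\quad\text{on } C.
$$

Hence the minimizers of $\varphi_\mu$ are the maximizers of the continuous function $p^\mu e^{-f}$ on $C$. They exist because $C$ is compact, and they lie in $\mathcal S$ because $\mathcal S\ne\emptyset$. For every $y\in\mathcal S$,

$$
p(y)^{\mu}e^{-f(y)}\ \le\ p(x_\mu)^{\mu}e^{-f(x_\mu)}\ \le\ M^{\mu}e^{-f(x_\mu)}. \tag{2.1}
$$

Let $\mu_k\to0$ and $x_{\mu_k}\to x^*\in C$. Since $p(y)^{\mu_k}\to1$ and $M^{\mu_k}\to1$, inequality (2.1) gives

$$
f(x^*)\le f(y)\qquad\text{for all } y\in\mathcal S. \tag{2.2}
$$

Now let $x\in C$, $y\in\mathcal S$ and $0<t<1$. The set $(1-t)x+t\mathcal S$ is open and, by convexity, contained in $C$. By Lemma 2.1 it is contained in $\mathcal S$, so (2.2) yields $f(x^*)\le f((1-t)x+ty)$. Letting $t\downarrow0$, we obtain $f(x^*)\le f(x)$. $\square$

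**Remark 2.3.** (a) A convex function $f:\mathbb R^n\to\mathbb R$ is continuous [12, Corollary 10.1.1]. Therefore Theorem 2.2 contains Theorem 1.1 in full.

(b) By Example 1.2, the conclusion fails for strict local minimizers of $\varphi_\mu$, even under all the other hypotheses of Theorem 1.1. Lasserre's theorem on stationary points for smooth data [10] is a different statement, and Theorem 2.2 does not imply it.

## 3. Conclusion

The theorem of Promsinchai and Petrot follows from inequality (2.1) and the fact that a non-degenerate constraint cannot vanish in the interior of the feasible set. Convexity of the objective can be weakened to continuity, and directional differentiability of the constraints can be dropped. Global minimality of $x_\mu$, in contrast, cannot be weakened to local minimality.

It is asked in [11, Section 3] whether a barrier with an interior minimizer can be defined under a hypothesis weaker than the Slater condition. As long as **NDC** is kept, it cannot: by Lemma 2.1, the Slater condition then says exactly that $C$ has an interior point.
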